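\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title[]{Randomized Kaczmarz for analytic equations:\\ slow convergence happens along a singular vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For linear systems, Steinerberger showed that the mean error of Randomized Kaczmarz lines up with small singular vectors. We prove a version for a single run on a real analytic system $F(x)=0$ whose equations have nonvanishing gradients. The Jacobian may have any rank. Almost surely, a run that accumulates at a root $x$ either converges exponentially or satisfies $x_k-x=k^{-\gamma}(v+o(1))$, where $0<\gamma\le 1/2$ is rational and $v\neq0$ lies in the kernel of the Jacobian. This is the analogue of Thom's gradient conjecture for random projections. The direction of $v$ is a singular vector of a quadratic map built from the second derivative of $F$. If $x$ is an isolated singular root and the run starts at a random nearby point then, with probability close to one, the second alternative occurs and this singular vector satisfies the second-order condition for being locally smallest. In cyclic order, the iterates can spiral forever.
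\end{abstract}

\maketitle

\section{Introduction}
Suppose $Ax=b$, where $A\in\mathbb R^{m\times n}$ has rank $n$ and rows $a_1,\dots,a_m$. The Randomized Kaczmarz method \cite{kac,sv} repeatedly selects the $i$-th equation with probability $\|a_i\|^2/\|A\|_F^2$ and projects onto its solution set. Steinerberger \cite{stein} asked from which direction the iterates approach $x$. He proved that
$$\mathbb E\langle x_k-x,v_\ell\rangle=\Big(1-\frac{\sigma_\ell^2}{\|A\|_F^2}\Big)^k\langle x_0-x,v_\ell\rangle$$
for each right singular vector $v_\ell$, so that the smallest one generically dominates the mean error (see also \cite{bergou,jiao}). For a single run the alignment can only be approximate. After equation $i$ is used, the error is orthogonal to $a_i$. A limit of $(x_k-x)/\|x_k-x\|$ would therefore lie in $\ker A=\{0\}$.

This obstruction disappears for nonlinear equations at a root where the Jacobian has a kernel. Let $\Omega\subset\mathbb R^n$ be open and let $F_1,\dots,F_m:\Omega\to\mathbb R$ be real analytic with nonvanishing gradients. Draw indices $i_0,i_1,\dots$ independently with fixed probabilities $p_i>0$, and project onto the linearized equation:
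\begin{equation}\label{nk}
x_{k+1}=T_{i_k}(x_k),\qquad T_i(y)=y-\frac{F_i(y)}{\|\nabla F_i(y)\|^2}\nabla F_i(y).
\end{equation}
A run that leaves $\Omega$ is stopped. A \emph{root} is a common zero of the $F_i$ in $\Omega$. These assumptions are in force throughout. Does a single run have a limiting direction and, if so, which one?

The existing analyses of \eqref{nk}, and of stochastic gradient descent with constant steps, give upper bounds on the error under hypotheses such as the tangential cone condition \cite{wang} or quadratic growth \cite{liu}. Without such hypotheses, convergence is known for alternating projections between two subanalytic sets \cite{noll} and for stochastic gradients with decreasing steps \cite{benaim}. None of these results identifies a direction. For Newton's method, alignment with the kernel at nondegenerate singular roots is classical \cite{reddien}.

The closest results concern gradient flows of analytic functions. There, the existence of a limiting direction is Thom's gradient conjecture, proved by Kurdyka, Mostowski \& Parusi\'nski \cite{kmp}. Choi \& Hung \cite{choi} extended it to perturbed flows and evolution equations. They also proved a dichotomy between exponential decay and an exact power law, and showed that slow solutions approach along critical directions of a leading homogeneous form. Our Theorems 1 and 2 are modelled on their statements. However, a Kaczmarz step is far from a small perturbation of a gradient step. In the example of \S2.5, the steps have length of order $k^{-1}$, while the progress per step is of order $k^{-3/2}$.

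\section{Results}
\subsection{Summary}
Given a root $x$, we write $A=DF(x)$, $a_i=\nabla F_i(x)$ and $N=\ker A$. The root is \emph{singular} if $N\ne\{0\}$. We make four observations.
\begin{enumerate}
\item \S2.2: almost every run that converges to a root, but not exponentially, has a limiting direction in $N$ and obeys an exact power law.
\item \S2.3: this direction is a singular vector of a quadratic map. If the singular value is positive, it determines the speed.
\item \S2.4: from a random start near an isolated singular root, slow convergence is the rule and unstable singular vectors are avoided.
\item \S2.5: the existence of a direction is an effect of the random order.
\end{enumerate}
An application to convergence acceleration is given in \S2.6.

\subsection{Existence of a Direction}
The main result requires no nondegeneracy, and the roots need not be isolated.

\begin{theorem}
Let $x_0\in\Omega$. Almost surely, if the run \eqref{nk} is infinite and has a root $x$ as a cluster point, then exactly one of the following holds.
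\begin{enumerate}
\item[(i)] There is $c>0$ such that $\|x_k-x\|=O(e^{-ck})$.
\item[(ii)] There are a rational $\gamma\in(0,1/2]$ and a nonzero $v\in N$ such that
$$\lim_{k\to\infty}k^\gamma(x_k-x)=v.$$
\end{enumerate}
The pair $(\gamma,\|v\|)$ belongs to a finite set that depends only on $F$, the $p_i$ and $x$.
\end{theorem}

The proof also covers relaxation parameters in $(0,2)$ and random nearest-point projections onto finitely many analytic submanifolds. It covers, too, stochastic gradient descent on finitely many nonnegative analytic losses near a common zero $x$, for any constant step size below $2/L_*$, where $L_*$ is the largest norm of their Hessians at $x$. In that case $N$ is the common kernel of the Hessians. See \S3.1.

For \eqref{nk} there is usually no limiting direction in case (i). Indeed, such a limit $u$ is an eigenvector of every projection $I-a_ia_i^T/\|a_i\|^2$. Unless some row of $A$ is parallel or orthogonal to each of the other rows, this forces $u\in N$. Then $\|x_{k+1}-x\|/\|x_k-x\|\to1$, which contradicts (i). Apart from this exception, \emph{the direction converges if and only if the convergence is not exponential}.

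\subsection{Singular Vectors of the Second Derivative}
Multiplying an equation by a constant does not change \eqref{nk}. Given a root $x$, we can therefore arrange that $p_i=\|a_i\|^2/\|A\|_F^2$. Let $\Pi$ be the orthogonal projection onto $\ker A^T$, and put
$$Q(z)=\tfrac12D^2F(x)[z,z],\qquad B(z)=\Pi Q(z)\qquad(z\in N).$$
Thus $B$ is the part of the quadratic term that the linear term cannot cancel. As for a matrix, a \emph{singular vector} of $B$ is a critical point $u$ of $\|B\|^2$ on the unit sphere of $N$, and its \emph{singular value} is $\sigma=\|B(u)\|$.

\begin{theorem}
Almost surely, in case (ii), $u=v/\|v\|$ is a singular vector of $B$. If its singular value $\sigma$ is zero, then $\gamma<1/2$. If $\sigma>0$, then
$$x_k-x=\frac{\|A\|_F}{2\sigma\sqrt k}\,\big(u+o(1)\big).$$
\end{theorem}

When $\sigma>0$, the conditional mean square length of step $k$ is at least $c/k^2$, and the step is asymptotically orthogonal to $u$. The angle between consecutive errors, which is the quantity studied in \cite[Theorem 3]{stein}, thus has conditional mean square at least $c/k$. The direction converges although these mean squares are not summable. For gradient flows, by contrast, the direction traces a curve of finite length \cite{kmp}.

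\subsection{Selection of Small Singular Vectors}
A singular vector is \emph{unstable} if the Hessian of $\|B\|^2$ on the unit sphere of $N$ has a negative eigenvalue there. Otherwise it is \emph{stable}. For a matrix, the stable singular vectors are those of the smallest singular value. For $B$, a stable singular vector is a local minimizer of $\|B\|$ on the sphere whenever $\sigma=0$ or the critical point is nondegenerate. We do not assert that it is a global minimizer.

\begin{theorem}
Let $x$ be a singular root.
\begin{enumerate}
\item[(a)] Suppose that $x$ is isolated, and let $x_0$ be uniformly distributed in the ball of radius $\varepsilon$ about $x$, independently of the indices. With probability tending to $1$ as $\varepsilon\to0$, the run converges to $x$ as in (ii) and $u$ is stable.
\item[(b)] Suppose that $\det DT_i\neq0$ almost everywhere for each $i$. Then, for almost every $x_0\in\Omega$, the probability that the run converges to $x$ as in (ii) with an unstable $u$ is zero.
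\end{enumerate}
\end{theorem}

Near $x$ we have $\det DT_i=F_i\langle\nabla^2F_i\nabla F_i,\nabla F_i\rangle/\|\nabla F_i\|^4+O(F_i^2)$. So the hypothesis of (b) holds if $\Omega$ is connected and $\langle\nabla^2F_i(x)a_i,a_i\rangle\ne0$ for all $i$.

\subsection{The Role of Randomness}
Let $\omega=e^{2\pi\mathrm i/3}$ and consider the equations
\begin{equation}\label{ex}
F_j(z,h)=h-\operatorname{Re}(\omega^jz^2)=0,\qquad j=1,2,3,
\end{equation}
on $\mathbb C\times\mathbb R=\mathbb R^3$. The origin is the only root. For uniform sampling, $\|A\|_F^2=3$ and every unit vector of $N=\mathbb C$ has $\sigma^2=3/2$. By Theorems 2 and 3, from a random start close to the origin, $\sqrt{2k}\,x_k$ converges to a unit vector with probability close to one. The original cyclic method behaves differently.

\begin{theorem}
Use the equations \eqref{ex} in the order $1,2,3,1,2,3,\dots$ If $x_0=(z_0,h_0)$ is sufficiently small and $z_0\ne0$, then $\|x_k\|\sim(3k)^{-1/2}$ and the accumulated argument of $z_k$ is $-(\sqrt3/6+o(1))\log k$. In particular, there is no limiting direction.
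\end{theorem}

\subsection{Convergence Acceleration}
Steinerberger asked whether the stability of the direction can be exploited to speed up the method. In case (ii) it can, by an Aitken-type formula that needs neither $\gamma$ nor any information about the root.

\begin{corollary}
In case (ii), let $\theta_k=\|x_{4k}-x_{2k}\|/\|x_{2k}-x_k\|$. Then
$$\widehat x_k=x_k+\frac{x_{2k}-x_k}{1-\theta_k}\qquad\text{satisfies}\qquad\frac{\|\widehat x_k-x\|}{\|x_{4k}-x\|}\to0.$$
\end{corollary}

Indeed, $\theta_k\to2^{-\gamma}$, and the terms of order $k^{-\gamma}$ in $\widehat x_k-x$ cancel. We obtain no rate for this gain.

\section{Proofs}
\subsection{Reduction to a Gradient Method}
We prove Theorem 1 for any continuous maps $T_i$ with the following property. There are analytic functions $f_i\ge0$ such that, with $f=\sum_ip_if_i$, at every zero $x$ of $f$,
\begin{equation}\label{class}
\|\nabla^2f_i(x)\|<2\qquad\text{and}\qquad T_i(y)=y-\nabla f_i(y)+O(f(y))\quad\text{near }x.
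\end{equation}
The roots are the zeros of $f$, and $N=\ker\nabla^2f(x)$. For \eqref{nk}, take $f_i=F_i^2/(2\|\nabla F_i\|^2)$, multiplied by the relaxation parameter if there is one. For projections onto manifolds, take half the squared distance, in a tubular neighborhood. For stochastic gradient descent, take the loss multiplied by the step size.

The main step is to show that the run stays close to a path that follows the gradient flow of $f$ with small \emph{relative} error (\S3.2). Over a suitable stretch of time, the run is a linear iteration for an inconsistent system. Its mean is described by the identity of \cite{stein}, and its fluctuations are essentially of the size of the residual, however ill-conditioned the system is. In \S3.3 we separate off the exponential case, and in \S3.4 we analyze the path.

\subsection{Shadowing}
Fix a root $x_*$. By the \L ojasiewicz gradient inequality \cite{loj}, there are an open ball $\mathcal U$ about $x_*$ and numbers $c_0>0$, $0<\eta\le1/20$ such that, on the closure of the concentric ball $3\mathcal U$, the expansion \eqref{class} holds and
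$$\nabla^2f_i\preceq(2-2c_0)I,\qquad\|\nabla f\|\ge f^{1-4\eta}.$$
Constants in this subsection depend only on these data. The first lemma says that the noise is dominated by the Hessian, a condition familiar from stochastic least squares \cite{bach}. Here it follows from nonnegativity alone.

\begin{lemma}\label{noise}
There are $C_0,C$ with the following property. Let $y\in2\mathcal U$ and let $\rho=\sqrt{f(y)}>0$ be small. Then $b_i=\nabla f_i(y)$ and $H_i=\nabla^2f_i(y)+C_0\rho I$ satisfy
$$\rho I\preceq H_i\preceq(2-c_0)I,\qquad b_ib_i^T\preceq C\rho^2H_i.$$
\end{lemma}

\begin{proof}
Let $\varphi(t)=f_i(y+te)$ with $\|e\|=1$, so that $\varphi(0)\le C\rho^2$. Taking $t=\sqrt\rho$ in
$0\le\varphi(t)+\varphi(-t)=2\varphi(0)+t^2\varphi''(0)+O(t^4)$ gives $\varphi''(0)\ge-C\rho$. This proves the first claim. For the second, use
$$0\le8\varphi(t)+\varphi(-2t)=9\varphi(0)+6t\varphi'(0)+6t^2\varphi''(0)+O(t^4)$$
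with $t=\pm\rho\langle H_ie,e\rangle^{-1/2}$. Since $|t|\le\sqrt\rho$, we get $|t\varphi'(0)|\le C\rho^2$.
\end{proof}

We say that $y$ \emph{shadows} $x'$ if $\|x'-y\|\le f(y)^{(1-\eta)/2}$ and $f(y)\le4f(x')$.

\begin{lemma}\label{stage}
Suppose that $y\in2\mathcal U$ shadows $x_0$ and that $\rho=\sqrt{f(y)}>0$ is sufficiently small. Put $D=\rho^{1-2\eta}$. There is a stopping time $t_*$, finite with probability at least $1-\rho^3$, with the following properties when it is finite. We have $1\le t_*\le1/\rho$ and $\|x_t-y\|\le\rho^{1-3\eta}$ for $t\le t_*$. The iterate $x_{t_*}$ is shadowed by a point $y'$, determined by the run up to time $t_*$, such that
\begin{equation}\label{desc}
\|y'-y\|\le6D,\qquad f(y')^{4\eta}\le f(y)^{4\eta}-\eta D.
\end{equation}
Moreover, one of the following holds.
\begin{enumerate}
\item[(J)] \emph{Jump:} $f(y')\le f(y)/4$.
\item[(A)] \emph{Arc:} there is a piecewise $C^1$ curve $y(t)$, $0\le t\le t_*$, from $y$ to $y'$, of length at most $5D$, on which $\rho^2/4\le f\le\rho^2$ and $\|\dot y+\nabla f\|\le2\rho^\eta\|\nabla f\|$.
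\end{enumerate}
\end{lemma}

\begin{proof}
Put $b=\sum p_ib_i$, $H=\sum p_iH_i$, $d_t=x_t-y$ and
$$E=\rho^{1-\eta},\qquad\Lambda=\rho^{-\eta/4},\qquad W=\lceil D^2/\rho^2\rceil,\qquad g_0=(\rho/2)^{2-8\eta}.$$
Thus $\|d_0\|\le E$. For $\|d\|\le\Lambda D$, Taylor's formula gives
\begin{equation}\label{lin}
\begin{split}
T_i(y+d)&=y+d-b_i-H_id+O(\Lambda^2D^2),\\
\nabla f(y+d)&=b+Hd+O(\Lambda^2D^2).
\end{split}
\end{equation}

\emph{Step 1: the curve.} We steer the gradient flow so that it absorbs the initial discrepancy $d_0$. Starting at $y$, solve
$$\dot y(t)=-\nabla f(y(t))+\chi(t)e^{-tH}d_0,\qquad\chi(t)=\frac{\|\nabla f(y(t))\|+g_0}{D},$$
until the time $t_0\le D/g_0$ at which $\int_0^{t_0}\chi=1$. Then continue with $\chi=0$ until time $S=\lceil t_0\rceil+2W$. We have $S\le C\rho^{-1+6\eta}$, and hence $S\Lambda^2D^2=o(\rho)$.

Wherever $f\ge\rho^2/4$ we have $g_0\le\|\nabla f\|$, so the steering term has norm at most $2\rho^\eta\|\nabla f\|$ and $f$ strictly decreases. Hence $f\le\rho^2$ on the curve, and the curve cannot leave $\{f\le\rho^2/4\}$ once it is there. Its length up to time $t_0$ is at most $D+E$. By Cauchy--Schwarz, the remaining length is at most $\rho\sqrt{3W}$. The total length is therefore at most $5D$. Duhamel's formula and \eqref{lin} give
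$$y(t)-y=(e^{-tH}-I)H^{-1}b+\Big(\int_0^t\chi\Big)e^{-tH}d_0+o(\rho).$$
We compare this with the mean of the linearized iteration,
$$\bar d_t=\big((I-H)^t-I\big)H^{-1}b+(I-H)^td_0.$$
For $0<\lambda\le2-c_0$ and integers $t\ge1$ we have $|(1-\lambda)^t-e^{-t\lambda}|\le C\min(\sqrt\lambda,1/t)$. Lemma \ref{noise} gives $\|H^{-1/2}b\|\le C\rho$, and $E/W\le\rho$. It follows that, for $t\le S$,
\begin{equation}\label{mean}
\|\bar d_t\|\le6D,\qquad\text{and}\qquad\|y+\bar d_t-y(t)\|\le C\rho\quad\text{if }t\ge S-W.
\end{equation}

\emph{Step 2: the residuals.} Let $\tau$ be the first time at which $\|d_t\|>\Lambda D$. For $t<\tau$ put $X_t=\langle H_{i_t}d_t,d_t\rangle$ and $R_t=\rho^2+\langle Hd_t,d_t\rangle$. Set both equal to zero for $t\ge\tau$ and for $t<0$. Expanding the square in \eqref{lin}, and using Lemma \ref{noise} and $\Lambda^3D^3\le\rho^2$, we find for $t<\tau$ that
\begin{equation}\label{energy}
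\|d_{t+1}\|^2\le\|d_t\|^2-c_0X_t+C\rho\sqrt{X_t}+C\rho^2\le\|d_t\|^2-\tfrac12c_0X_t+C\rho^2.
\end{equation}
A \emph{window} is a set of $W$ consecutive integers in $[0,S]$. The variables $Y_t=X_t/(2\Lambda^2D^2)$ lie in $[0,1]$, and by \eqref{energy} their sum over any window is at most $C$. Write $\mathbb E_t$ for expectation given $i_0,\dots,i_{t-1}$. Since $e^{-Y_t}\le1-Y_t/2$, the process $\exp\sum(\frac12\mathbb E_tY_t-Y_t)$ is a supermartingale. Hence, except with probability $Se^{-\Lambda}$,
\begin{equation}\label{window}
\sum_{t\in J}R_t\le C\Lambda^3D^2\qquad\text{for every window }J.
\end{equation}

\emph{Step 3: the fluctuations.} The vectors $\xi_t=\mathbf 1_{t<\tau}(b+Hd_t-b_{i_t}-H_{i_t}d_t)$ are martingale differences. For $t\le\min(\tau,S)$, \eqref{lin} gives
$$d_t=\bar d_t+Z_t+o(\rho),\qquad Z_t=\sum_{s<t}(I-H)^{t-1-s}\xi_s.$$
Lemma \ref{noise} and $H_i\preceq CH$ imply $\|H^{-1/2}\xi_s\|^2\le CR_s$. Also $\|(I-H)^{j-1}H^{1/2}\|^2\le C/j$. So the $s$-th summand of $Z_t$ has squared norm at most $CR_s/(t-s)$, and this bound is predictable. Put $V_t=\sum_{s<t}R_s/(t-s)$. For fixed $t$, the Azuma--Hoeffding supermartingale, applied to each coordinate, gives
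$$\mathbb P\big(\|Z_t\|>\Lambda^3\rho,\ V_t\le\Lambda^4\rho^2\big)\le2ne^{-c\Lambda^2}.$$
We discard these events for all $t\le S$, together with the failure of \eqref{window}. The total probability discarded is below $\rho^3$. For every window $J$,
$$\frac1W\sum_{t\in J}V_t=\frac1W\sum_{j=1}^S\frac1j\sum_{t\in J}R_{t-j}\le C\Lambda^3\rho^2\log S\le\Lambda^4\rho^2.$$
Thus every window contains a time with $\|Z_t\|\le\Lambda^3\rho=o(E)$.

If $\tau\le S$, there is consequently a time $t\in[\tau-W,\tau)$ with $\|d_t\|\le7D$ (take $t=0$ if $\tau\le W$). Then \eqref{energy} gives $\|d_\tau\|\le CD<\Lambda D$, a contradiction. So $\tau>S$, and by \eqref{mean} there is $t\in[S-W,S]$ with $t<\tau$ and $\|x_t-y(t)\|\le E/2$. We define $t_*$ to be the first such time, and $t_*=\infty$ if there is none.

\emph{Step 4: the new shadow.} If $f(x_{t_*})\le\rho^2/4$, take $y'=x_{t_*}$. If $f(y(t_*))\le\rho^2/4<f(x_{t_*})$, take a point $y'$ between $y(t_*)$ and $x_{t_*}$ with $f(y')=\rho^2/4$. In these two cases (J) holds. Otherwise take $y'=y(t_*)$, and (A) holds by Step 1. In every case $y'$ shadows $x_{t_*}$, because $E/2\le(\rho/2)^{1-\eta}$, and $\|y'-y\|\le6D$.

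For a jump, the second part of \eqref{desc} follows from $D=o(\rho^{8\eta})$. On an arc we have $-\frac d{dt}f^{4\eta}\ge2\eta\|\nabla f\|$ and $\int_0^{t_0}\|\nabla f\|\,dt\ge D/2$, which gives the same conclusion.
\end{proof}

We now iterate. Suppose that $x_0\in\mathcal U$ and that $\rho_0=\sqrt{f(x_0)}$ is small. Starting with $y_0=x_0$, the lemma produces times $0=k_0<k_1<\cdots$ and shadows $y_j$ of $x_{k_j}$. We call $[k_j,k_{j+1}]$ the $j$-th \emph{stage}. The numbers $\rho_j=\sqrt{f(y_j)}$ decrease. If one of them vanishes, the run has reached a root and stays there. By \eqref{desc}, the successful stages satisfy
\begin{equation}\label{sum}
\sum_{i\ge j}\rho_i^{1-2\eta}\le\rho_j^{8\eta}/\eta.
\end{equation}
So the shadows remain in $2\mathcal U$, and the sum of $\rho_j^3$ over all stages that are begun is at most $\rho_0$. Therefore all stages succeed with probability at least $1-\rho_0$.

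In that event the $y_j$ converge to a root $x$, and all iterates and curve points of stage $j$ lie within $C\rho_j^{8\eta}$ of $x$. Moreover $k_{j+1}\le(j+1)/\rho_j\le\rho_j^{-2}$ by \eqref{sum}. Hence
\begin{equation}\label{poly}
\|x_k-x\|\le C\min\big(\rho_0^{8\eta},k^{-4\eta}\big).
\end{equation}

\subsection{Exponential Decay or Approach to the Kernel}
This is a random version of a standard center--stable alternative, see \cite{mz}. Move the root to the origin and put $P_i=I-\nabla^2f_i(0)$, so that $T_i(y)=P_iy+O(\|y\|^2)$. Each $P_i$ is the identity on $N$, preserves $N^\perp$, and strictly shortens every vector that it does not fix. Hence the norm of $P_m\cdots P_1$ on $N^\perp$ is below some rational $\kappa\in(0,1)$.

Let $n(k,j)$ be the number of occurrences of the word $1\,2\cdots m$ in $i_k,\dots,i_{j-1}$, and put $M_k=\sum_{j\ge k}\kappa^{n(k,j)}\geq1$. This sequence is stationary and ergodic. It has moments of all orders, since every $L^p$ norm of $\kappa^{n(k,j)}$ decays exponentially in $j-k$. By Borel--Cantelli and the ergodic theorem, almost surely and for all rational $\kappa\in(0,1)$,
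\begin{equation}\label{typ}
M_k=k^{o(1)}\qquad\text{and}\qquad\lim_{k\to\infty}\frac1k\sum_{j<k}\frac1{M_j}>0.
\end{equation}
This event does not depend on the root, and we assume from now on that it occurs. For $h\in N^\perp$ define the norm $[h]_k=\sum_{j\ge k}\|P_{i_{j-1}}\cdots P_{i_k}h\|$. Then
$$\|h\|\le[h]_k\le M_k\|h\|,\qquad[P_{i_k}h]_{k+1}=[h]_k-\|h\|\le(1-1/M_k)[h]_k.$$

We record two consequences. First, suppose that vectors $e_k=z_k+h_k\in N\oplus N^\perp$ satisfy $\|e_{k+1}-P_{i_k}e_k\|\le\epsilon_k\|e_k\|$, and that $K\ge1$ and $4K\epsilon_kM_kM_{k+1}\le1$. Then
\begin{equation}\label{cone}
[h_k]_k\le K\|z_k\|\ \Longrightarrow\ [h_{k+1}]_{k+1}\le K\|z_{k+1}\|,\quad\|z_{k+1}-z_k\|\le2K\epsilon_k\|z_k\|.
\end{equation}
Indeed, $\|e_k\|\le2K\|z_k\|$, and so $[h_{k+1}]_{k+1}\le(1-\frac1{2M_k})K\|z_k\|\le K\|z_{k+1}\|$. Second, for nonnegative numbers $\vartheta_k$ and $s\ge0$,
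\begin{equation}\label{rec}
\vartheta_{k+1}\le\Big(1-\frac1{2M_k}\Big)\vartheta_k+k^{-s+o(1)}\quad\Longrightarrow\quad\vartheta_k\le k^{-s+o(1)},
\end{equation}
because $Ck^{-s+\epsilon}$ is eventually a supersolution for each $\epsilon>0$, uniformly in $C\ge1$.

\begin{lemma}\label{alt}
Assume \eqref{typ}. If a run $x_k=z_k+h_k$ satisfies $\|x_k\|=O(k^{-c})$ for some $c>0$, then either it decays exponentially, or $z_k\neq0$ and $\|h_k\|\le k^{o(1)}\|z_k\|^2$ for large $k$.
\end{lemma}

\begin{proof}
We may assume that no iterate is zero. For large $k$, the hypotheses of \eqref{cone} hold with $K=1$ and $\epsilon_k=C\|x_k\|$. If $\|z_k\|<[h_k]_k$ for all large $k$, then $[h_{k+1}]_{k+1}\le(1-\frac1{2M_k})[h_k]_k$, and the decay is exponential by \eqref{typ}. Otherwise \eqref{cone} shows that eventually $[h_k]_k\le\|z_k\|$ and $\|z_{k+1}\|/\|z_k\|=1+O(k^{-c})$. Then \eqref{rec} applies to $\vartheta_k=[h_k]_k/\|z_k\|^2$ with $s=0$.
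\end{proof}

\subsection{Approximate Gradient Paths}
The characteristic exponents and the control function in this subsection are ideas of Kurdyka, Mostowski \& Parusi\'nski \cite{kmp}; a version for perturbed flows is in \cite{choi}. We give a full argument because our paths have jumps.

We use the following facts about globally subanalytic sets and functions \cite{bm,dm}. The class is closed under first-order definitions. Its subsets of $\mathbb R$ are finite unions of points and intervals. A point in the closure of such a set is the endpoint of an analytic arc in the set (curve selection). Its functions of one variable have convergent Puiseux expansions at $0^+$.

Let $f\ge0$ be analytic near $0$ with $f(0)=0$. At points $y$ of a small ball at which $f>0$, put
$$r=\|y\|,\qquad\Gamma=\frac{r\|\nabla f\|}f,\qquad q=\frac{\langle y,\nabla f\rangle}f,\qquad w=\sqrt{\Gamma^2-q^2}.$$
So $q$ and $w$ measure the radial and angular parts of $r\nabla f/f$. Let $L$ be the set of limits of $q$ along sequences tending to $0$ on which $\Gamma$ is bounded.

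\begin{lemma}\label{tame}
The set $L$ is finite and consists of rational numbers.
\begin{enumerate}
\item[(a)] If $\lambda_1\le\lambda_2$ are rational and $[\lambda_1,\lambda_2]\cap L=\emptyset$, then $\Gamma\to\infty$ as $y\to0$ in $\{r^{\lambda_2}\le f\le r^{\lambda_1}\}$.
\end{enumerate}
For $\ell\in L$, fix a rational $\epsilon\in(0,1)$ with $[\ell-\epsilon,\ell+\epsilon]\cap L=\{\ell\}$. Put $Y_\ell=\{r^{\ell+\epsilon}\le f\le r^{\ell-\epsilon}\}$ and $\phi=f/r^\ell$. The following hold in $Y_\ell$ near the origin.
\begin{enumerate}
\item[(b)] For each $K$, the function $\phi$ is bounded away from zero on $\{\Gamma\le K\}$.
\item[(c)] There is a rational $\delta>0$ with $|q-\ell|\le r^\delta(1+w)$.
\item[(d)] For each $\nu>0$ there is $\beta\in[1/2,1)$ such that $|\phi-\nu|\le w^{1/\beta}+r^{\delta/2}$ whenever $|\phi-\nu|$ is sufficiently small.
\end{enumerate}
\end{lemma}

\begin{proof}
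Parametrize by $r$ an analytic arc that tends to $0$ in $\{f>0\}$. On it $f\sim cr^\lambda$ for a rational \emph{order} $\lambda\ge2$, and $r\frac d{dr}(y/r)\to0$. The chain rule gives
\begin{equation}\label{arc}
\lambda+o(1)=r\frac d{dr}\log f=q+o(1)w.
\end{equation}
Hence either $w\to\infty$, or $w$ is bounded and $q\to\lambda\in L$. By curve selection, every element of $L$ arises in this way. A globally subanalytic set of rational numbers is finite.

A failure of (a) would give an arc with bounded $\Gamma$ and order in $[\lambda_1,\lambda_2]$. A failure of (b) would give one with order in $(\ell,\ell+\epsilon]$. Both are impossible. On every arc in $Y_\ell$, \eqref{arc} shows that $|q-\ell|/(1+w)\to0$, whether or not $w$ is bounded. So the supremum of this ratio over the points of $Y_\ell$ of norm $r$ tends to zero with $r$. Its Puiseux expansion gives (c).

For (d), consider an arc in $Y'=Y_\ell\cap\{|\phi-\nu|\ge r^{\delta/2}\}$ on which $\phi\to\nu$, and hence $r\to0$. By the Puiseux expansion of $\phi$, then by \eqref{arc} and (c),
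$$|\phi-\nu|\le C\Big|r\frac d{dr}\log\phi\Big|\le Cr^\delta+o(1)w.$$
Thus $w/|\phi-\nu|\to\infty$ on the arc. By curve selection, the infimum of this ratio over $Y'\cap\{|\phi-\nu|\le t\}$ tends to infinity as $t\to0$. It is therefore at least $t^{\beta-1}$ for some $\beta\in[1/2,1)$ and all small $t$. This proves (d).
\end{proof}

\begin{lemma}\label{path}
Consider a path in $\{f>0\}$ that tends to $0$, satisfies $r\le Cf^c$ for some $c>0$, and consists of infinitely many successive pieces from $y_j$ to $y_{j+1}$. Suppose that each piece is either a jump, with $f(y_{j+1})\le f(y_j)/4$ and $\|y_{j+1}\|=(1+o(1))\|y_j\|$, or a piecewise $C^1$ curve on which $\|\dot y+\nabla f\|\le Cf^c\|\nabla f\|$. Then there are only finitely many jumps, and along the path
$$y/r\to u,\qquad f/r^\ell\to\nu>0,$$
where $(\ell,\nu)$ lies in a finite subset of $\mathbb Q\times\mathbb R$ that depends only on $f$. Along some sequence of points of the path tending to $0$, we have $r\nabla f/f\to\ell u$. If $\ell>2$, then $r\sim(\nu\ell(\ell-2)t)^{-1/(\ell-2)}$, where $t$ is the time elapsed on the curves.
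\end{lemma}

\begin{proof}
We may discard any finite number of pieces, so $f$ is decreasing along the path.

\emph{Step 1: the exponent.} On the curves, $|d\log r|\le(4/\Gamma)|d\log f|$. At the jumps, the change of $\log r$ is $o(1)$ times that of $\log f$. If $\Gamma$ tended to infinity along the path, we would get $\log r/\log f\to0$, contrary to $r\le Cf^c$. So $\Gamma$ is bounded along some sequence of points of the path tending to $0$.

Let $\lambda\notin L$ be a positive rational number. The function $f/r^\lambda$ decreases at late jumps. By Lemma \ref{tame}(a), it also strictly decreases on late curves wherever it equals $1$. So if it is below $1$ at a late point, it remains below $1$. It follows that $\log f/\log r$ has a limit $\ell$, and $2\le\ell\le1/c$. The sequence with bounded $\Gamma$ and Lemma \ref{tame}(a) show that $\ell\in L$. The path eventually lies in $Y_\ell$, where $\Gamma\asymp1+w$ by (c).

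\emph{Step 2: the control function.} Decrease $\delta$ so that $Cf^c\le r^\delta$; this preserves (c) and (d). In the time $ds=fr^{-2}dt$, we have on the curves
\begin{equation}\label{polar}
\frac{d\log r}{ds}=-q+O(r^\delta\Gamma),\qquad\Big\|\frac d{ds}\frac yr\Big\|\le w+r^\delta\Gamma,
\end{equation}
and $d\log f/ds=-\Gamma^2(1+O(r^\delta))$. By (c),
$$\frac{d\log\phi}{ds}=-w^2-q(q-\ell)+O(r^\delta\Gamma^2)=-w^2+O(r^\delta\Gamma^2).$$
Put $\alpha=\delta/(2\ell+2)$, so that $r^{\delta/2}\le f^\alpha$ in $Y_\ell$. Then $\Psi=\log\phi+f^\alpha$ satisfies
$$d\Psi/ds\le-c'(w^2+f^\alpha)$$
on late curves, with $c'>0$, and $\Psi$ drops by at least $1$ at each late jump. By (b), $\Psi$ is bounded below along the sequence from Step 1. Hence there are only finitely many jumps, and $\Psi$ decreases to a finite limit $\log\nu$. In particular $\phi\to\nu$.

\emph{Step 3: the direction and the rate.} By (d), $U=\Psi-\log\nu>0$ satisfies $U^\beta\le C(w+f^{\alpha/2})$. Thus $-\frac d{ds}U^{1-\beta}\ge c''(w+f^{\alpha/2})$, and
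$$\int(w+r^\delta\Gamma)\,ds<\infty.$$
By \eqref{polar} and (c), both $y/r$ and $\log r+\ell s$ converge. In particular $s\to\infty$, so $w\to0$ along a sequence, and there $r\nabla f/f\to\ell u$ by (c). If $\ell>2$, the rate follows by integrating $dt/ds\sim r^{2-\ell}/\nu$.

Finally, $\nu$ belongs to the set of positive limits of $\phi$ along sequences in $Y_\ell$ with $r\to0$ and $w\to0$. This set is globally subanalytic, and each of its points is isolated by (d). So it is finite.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
Cover the roots by countably many balls $\mathcal U$ as in \S3.2. If a root in $\mathcal U$ is a cluster point, then for each $\epsilon>0$ there is a first time at which $x_k\in\mathcal U$ and $f(x_k)\le\epsilon^2$. For small $\epsilon$, the shadowing started at this time fails with probability at most $\epsilon$. Hence, almost surely on the event in the theorem, the shadowing succeeds from some time on. By \eqref{poly}, the run converges to its cluster point, which we take to be $0$, and $\|x_k\|=O(k^{-4\eta})$.

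Suppose that the convergence is not exponential. Then no iterate is a root, and there are infinitely many stages. On $N$, the quadratic term of $f$ vanishes, and so does the cubic term because $f\ge0$. Since $\sqrt f$ is Lipschitz near $0$, Lemma \ref{alt} gives
$$\sqrt{f(x_k)}\le C\big(\|h_k\|+\|z_k\|^2\big)\le\|x_k\|^{2-o(1)}.$$
By the definition of a shadow, $\rho_j\le\|x_{k_j}\|^{2-o(1)}$, and so $\rho_j^{1-3\eta}=o(\|x_{k_j}\|)$. Thus the iterates and curve points of stage $j$, and also $y_{j+1}$, are all of the form $y_j+o(\|y_j\|)$.

The shadows therefore form a path to which Lemma \ref{path} applies; the bound $r\le Cf^{4\eta}$ was noted before \eqref{poly}. Since $f(y_j)\le\|y_j\|^{4-o(1)}$, we have $\ell\ge4$. After the last jump, we can parametrize the path by the iteration count, and then $x_k=y(k)+o(\|y(k)\|)$. This proves (ii) with
\begin{equation}\label{gv}
\gamma=\frac1{\ell-2},\qquad v=\big(\nu\ell(\ell-2)\big)^{-\gamma}u.
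\end{equation}
By Lemma \ref{alt}, $u\in N$.
\end{proof}

\subsection{Proof of Theorem 2}
We return to \eqref{nk} and assume that $x=0$ and $\|a_i\|^2=p_i$, so that $\|A\|_F=1$. Write points as $z+h\in N\oplus N^\perp$, and give $z$ weight $1$ and $h$ weight $2$. The symbol $O_p$ denotes an analytic function whose Taylor series contains only monomials of weight at least $p$. Put $g=\frac12\|B\|^2$, and note that $\nabla g=DQ^TB$.

\begin{proof}
We have $F=Ah+Q(z)+O_3$ and $f=\frac12\|Ah+Q(z)\|^2+O_5$. Consider the sequence from Lemma \ref{path} on which $r\nabla f/f\to\ell u$. There $f=O(r^4)$, and hence $h=O(r^2)$ and $\nabla f=O(r^3)$. The $N^\perp$ component of $\nabla f$ is $A^T(Ah+Q(z))+O(r^3)$. It follows that $Ah+Q(z)=B(z)+O(r^3)$, and therefore
$$f=g(z)+O(r^5),\qquad\nabla_zf=\nabla g(z)+O(r^4).$$
Dividing by $r^4$ and $r^3$, we get $f/r^4\to g(u)=\sigma^2/2$ and $\nabla g(u)=\ell g(u)u$. So $u$ is a singular vector. If $\sigma=0$, then $\ell>4$. If $\sigma>0$, then $\ell=4$ and $\nu=\sigma^2/2$, and \eqref{gv} gives $v=u/(2\sigma)$.
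\end{proof}

\subsection{Proof of Theorem 3}
As in the avoidance of saddle points by gradient descent \cite{lee}, we show that the exceptional starting points lie on sets of lower dimension. We do this for almost every fixed sequence of indices. Call a run \emph{bad} if $\sqrt k\,x_k\to u/(2\sigma)$ for an unstable singular vector $u$. Unstable singular vectors have $\sigma>0$, so by Theorem 2 it suffices to exclude bad runs. We write $\Delta$ for the difference between two runs with the same indices.

\begin{lemma}\label{null}
The following holds for almost every sequence of indices. Consider a family of bad runs, defined for $k\ge k_0$, any two of which satisfy
\begin{equation}\label{pair}
[\Delta h_k]_k\le\|\Delta z_k\|\le2\|\Delta z_{k+1}\|\qquad\text{for all }k\ge k_0.
\end{equation}
Then their points $z_{k_0}$ form a Lebesgue null set in $N$.
\end{lemma}

\begin{proof}
One step with index $i$ reads
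\begin{equation}\label{nf}
\begin{split}
z&\mapsto z-p_i^{-1}\big(\langle a_i,h\rangle+Q_i(z)\big)\nabla Q_i(z)+O_4,\\
h&\mapsto P_ih-p_i^{-1}Q_i(z)a_i+O_3.
\end{split}
\end{equation}
Extend the indices independently to negative times, and define the quadratic and cubic maps
\begin{align*}
\mathcal H_k(z)&=-\sum_{j<k}p_{i_j}^{-1}Q_{i_j}(z)\,P_{i_{k-1}}\cdots P_{i_{j+1}}a_{i_j},\\
\mathcal C_k(z)&=p_{i_k}^{-1}\big(\langle a_{i_k},\mathcal H_k(z)\rangle+Q_{i_k}(z)\big)\nabla Q_{i_k}(z).
\end{align*}
As in \S3.3, their coefficients are stationary and ergodic, have all moments, and are almost surely of size at most $k^{o(1)}$. We have $\mathcal H_{k+1}=P_{i_k}\mathcal H_k-p_{i_k}^{-1}Q_{i_k}a_{i_k}$, and $\mathcal H_k$ is independent of $i_k$. Taking expectations gives $A^T(A\,\mathbb E\mathcal H_k+Q)=0$. Hence $A\,\mathbb E\mathcal H_k+Q=B$ and $\mathbb E\,\mathcal C_k=\nabla g$. We fix indices for which these size bounds hold, together with \eqref{typ} and the ergodic theorem for $\mathcal C_k$ and $\|\mathcal C_k\|$.

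Put $\tilde h_k=h_k-\mathcal H_k(z_k)$. By \eqref{nf},
\begin{equation}\label{tilde}
\tilde h_{k+1}=P_{i_k}\tilde h_k+O_3+\mathcal H_{k+1}(z_k)-\mathcal H_{k+1}(z_k+O_3).
\end{equation}
For a bad run, Lemma \ref{alt} and \eqref{rec} now give $\|\tilde h_k\|\le k^{-3/2+o(1)}$. To each possible limit $v=u/(2\sigma)$ we attach a small $\delta=\delta(v)>0$, chosen below. Countably many of the balls with center $v$ and radius $\delta(v)/2$ cover all possible limits. We may therefore assume that, for some fixed $v$ and $k_1\geq k_0$, all runs in the family satisfy
$$\|\sqrt k\,z_k-v\|\le\delta,\qquad\|\tilde h_k\|\le k^{-4/3}\qquad(k\ge k_1).$$

Take two distinct runs in the family. The following estimates are uniform in this choice. By \eqref{pair}, $\Delta z_k\ne0$ and $\|\Delta z_{k+1}\|=(1+O(k^{-1/2}))\|\Delta z_k\|$. For $p\ge2$, the values of an $O_p$ term on the two runs differ by at most
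$$k^{-(p-1)/2+o(1)}\big(\|\Delta z_k\|+\sqrt k\,\|\Delta\tilde h_k\|\big).$$
By \eqref{tilde}, the ratio $\vartheta_k=[\Delta\tilde h_k]_k/\|\Delta z_k\|$ thus satisfies the recursion \eqref{rec} with $s=1$. It is uniformly bounded at each fixed time by \eqref{pair}, so $\vartheta_k\le k^{-3/4}$ for large $k$. The first line of \eqref{nf} now gives
$$\Delta z_{k+1}=\Big(I-\frac{D\mathcal C_k(v)}k+O\Big(\frac{\delta\|\mathcal C_k\|}k+k^{-5/4}\Big)\Big)\Delta z_k.$$
Multiply these relations from time $k$ to time $k'=\lceil(1+\delta)k\rceil$. By the ergodic theorem, for all large $k$,
$$\Delta z_{k'}=\big(I-\delta G+O(\delta^2)\big)\Delta z_k,\qquad G=\nabla^2g(v),$$
where the implied constant depends only on $v$ and the system.

The Hessian of $g$ on the sphere at $u$ is the restriction to $u^\perp$ of $\nabla^2g(u)-4g(u)I=4\sigma^2(G-\frac12I)$. Since $u$ is unstable, the smallest eigenvalue $\mu$ of $G$ is below $1/2$. Let $\pi$ be the orthogonal projection onto its eigenspace. If $\delta$ is small, the passage from $k$ to $k'$ preserves the cone $\{\|(I-\pi)z\|\le\|\pi z\|\}$. Inside this cone it multiplies $\sqrt k\,\|\pi\Delta z_k\|$ by at least
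$$(1+\delta)^{1/2}(1-\mu\delta-C\delta^2)>1.$$
But $\sqrt k\,\|\Delta z_k\|\le2\delta$ for all $k\ge k_1$. So, at a fixed large time $k$, no two distinct runs have their difference $\Delta z_k$ in the cone. The points $z_k$ therefore lie on a Lipschitz graph over $\ker\pi$, which is a null set. By \eqref{pair}, $z_{k_0}$ is a Lipschitz function of $z_k$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
(a) Let $\mathcal G$ be the set of starting points for which
$$\|x_k\|\le C\varepsilon^{4\eta}(1+k)^{-2\eta}\qquad\text{for all }k\ge0.$$
This set depends on the indices. Since the root is isolated, \eqref{poly} shows that $x_0\in\mathcal G$ with probability at least $1-C\varepsilon$. With probability tending to $1$, we also have
$$M_kM_{k+1}\le\varepsilon^{-\eta}(1+k)^{2\eta}\quad\text{for all }k\ge0,\qquad\|h_0\|\le\varepsilon^{-\eta}\|z_0\|.$$
On these events, \eqref{cone} applies to the run from time $0$ on, with $K=\varepsilon^{-2\eta}$. It gives $z_k\ne0$ and $\|z_{k+1}\|/\|z_k\|\to1$. This rules out (i), so (ii) holds almost surely.

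Fix indices satisfying the bound on $M_kM_{k+1}$. For two starting points in $\mathcal G$ with the same $h_0$, we can apply \eqref{cone} with $K=1$ to the difference of the runs, and we obtain \eqref{pair} with $k_0=0$. By Lemma \ref{null} and Fubini's theorem, the Borel set of bad starting points in $\mathcal G$ is null for almost every such choice of indices. This proves (a).

(b) Fix indices as in Lemma \ref{null}. For large $k_0$, consider the bad runs started at time $k_0$ that satisfy $\|x_k\|\le k^{-1/3}$ for all $k\ge k_0$. Any two of them with the same $h_{k_0}$ satisfy \eqref{pair}, again by \eqref{cone}. So their points $x_{k_0}$ form a null set. By hypothesis, preimages of null sets under the $T_i$ are null. Taking the union over $k_0$, we see that the bad starting points $x_0$ form a null set. Fubini's theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem 4}
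\begin{proof}
Put $q_j(z)=\operatorname{Re}(\omega^jz^2)$, with indices taken modulo $3$. In complex notation, $\nabla q_j=2\overline{\omega^jz}$. A step with index $j$ moves $z$ by $F_j\nabla q_j/(1+4|z|^2)$, and it leaves a residual $O(F_j^2|z|^2)$ in equation $j$. Hence $z$ remains nonzero, and after the first step $h=O(|z|^2)$. From the second step on, using equation $j$ results in $h=q_j(z)+O(|z|^6)$. Each later step with index $j$ therefore moves $z$ by $(q_{j-1}-q_j)\nabla q_j+O(|z|^5)$. Since $\sum_jq_{j-s}\nabla q_j=3\omega^{-s}|z|^2z$, a full sweep acts as
$$z\mapsto z\Big(1-\Big(\frac92+\frac{3\sqrt3}2\,\mathrm i\Big)|z|^2+O(|z|^4)\Big).$$
So the iterates remain small, and each sweep increases $|z|^{-2}$ by $9+O(|z|^2)$. After $s$ sweeps, that is $k=3s$ steps, we have $|z|^2\sim1/(9s)$. The $s$-th sweep changes the argument by $-(\sqrt3/6+o(1))/s$, and summing over $s$ gives the claim.
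\end{proof}

\end{document}
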